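# The Largest Gain of the Zero Diagonal Algorithm over the Newton Polytope in Fixed Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The size of the linear matrix inequality that tests for a sum-of-squares decomposition is set by a list of monomials. The zero diagonal algorithm keeps no more monomials than the Newton polytope method, and sometimes keeps fewer. This paper determines how many fewer. Fix $d\ge3$ and consider sums of squares of degree at most $2d$ in any number of variables. If the Newton polytope method keeps $N$ monomials and the zero diagonal algorithm keeps $m$, then $N=O(m^{\rho})$, where $\rho=(d-1)/2+1/d$ for odd $d$ and $\rho=d^2/(2d+4)$ for even $d$. Explicit polynomials attain this order for every $d$. The bound also applies to any pruning rule that sees only the support and preserves all decompositions. The analysis is then extended to the largest ratio $N/m$ in $n$ variables. This ratio is $O(n^{(\sqrt d-1)^2})$, and the exponent is within 3 of the best possible for $d\ge12$. The exact order is found when $d$ is a product of two consecutive integers.

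## I. Introduction

A sum-of-squares (SOS) decomposition certifies that a polynomial is nonnegative. One can be found by solving a linear matrix inequality whose rows are indexed by monomials [1], [2]. This is the basic computation in SOS methods for polynomial optimization and nonlinear systems analysis.

The list of monomials is usually pruned before the inequality is solved. The classical method keeps the lattice points in half the Newton polytope [3]. The zero diagonal algorithm of Seiler, Zheng and Balas [4] instead deletes monomials whose diagonal Gram entries are forced to vanish. The same elimination appears earlier in [5]–[7], and it is generalized in [8]. It is shown in [4] that the resulting list is contained in the Newton list. An example there reduces four monomials to three. This raises the question of how large the reduction can be.

This paper answers the question, up to constant factors, in every fixed degree. Let $N$ and $m$ be the lengths of the Newton list and the zero diagonal list for an SOS polynomial of degree at most $2d$. The two are equal if $d\le2$. For $d\ge3$ it is shown that $N=O(m^{\rho(d)})$, with a constant depending only on $d$, where

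$$
\rho(d):=\begin{cases}\dfrac{d-1}{2}+\dfrac1d, & d\text{ odd},\\[2mm] \dfrac d2-1+\dfrac{2}{d+2}, & d\text{ even}.\end{cases}\tag{1}
$$

This order is attained for every $d$. The exponents in degrees $6,8,10,12,14$ are $\frac43,\frac43,\frac{11}5,\frac94,\frac{22}7$. Counting variables gives only $N=O(m^d)$. No rule that sees only the support and preserves all decompositions can keep fewer than $m$ monomials, so the bound limits all such rules.

The closest earlier work concerns Reznick's maximal mediated sets [9], which describe the output of the algorithm. Simplices whose mediated sets omit lattice points are studied in [9]. Sufficiently large dilates of a simplex omit none [10], and densities in small dimension and degree are computed in [11]. Experiments with pruned lists are reported in [5], [6], [12]. These works do not give the extremal order in fixed degree. The upper bounds below use entropy and conditionally independent copies, a technique taken from Kopparty and Rossman [13].

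The same approach then bounds $N/m$ in terms of the number of variables $n$. The complete list has order $n^d$. The largest ratio is $O(n^{(\sqrt d-1)^2})$, and it is $\Omega(n^{d-2\sqrt d-2})$ for $d\ge12$. If $d=q(q+1)$ with $q\ge2$, its order is exactly $n^{q(q-1)}$.

## II. SOS Polynomials

Let $\mathbb N=\{0,1,\dots\}$ and $[d]=\{1,\dots,d\}$. A vector $\alpha\in\mathbb N^n$ is identified with the monomial $x^\alpha$, of degree $|\alpha|=\sum_i\alpha_i$. The unit vectors are $e_i$ and the all-ones vector is $\mathbf 1$. The *support* $S(v)$ of a vector is its set of nonzero positions. Constants in $O$, $\Omega$ and $\Theta$ depend only on $d$.

The support of a polynomial $p$ is the set $\mathcal A$ of its exponent vectors. Its *Newton polytope* is $C(p):=\operatorname{conv}(\mathcal A)$. The following result is from [3].

**Theorem 1.** *If $p=\sum_i f_i^2$ is nonzero, then all vertices of $C(p)$ have even entries, and $C(f_i)\subseteq\frac12C(p)$ for each $i$.*

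Throughout, $p$ is a nonzero SOS polynomial of degree at most $2d$. Define

$$E:=\{\alpha\in\mathbb N^n: 2\alpha\in\mathcal A\}.$$

Theorem 1 gives $\frac12C(p)=\operatorname{conv}(E)$. Hence the Newton polytope method keeps

$$N:=|\operatorname{conv}(E)\cap\mathbb Z^n|$$

monomials. Every nonempty finite $E\subset\mathbb N^n$ arises from the SOS polynomial $\sum_{\alpha\in E}x^{2\alpha}$, so examples will be specified by $E$.

An integer vector is *primitive* if its entries have greatest common divisor 1. The following fact is used several times.

**(F)** A convex combination of primitive vectors with disjoint supports is a lattice point only if it equals one of them.

Indeed, each weight in such a combination must be an integer.

## III. Zero Diagonal Algorithm

The algorithm in [4] starts with all monomials of degree at most $d$ and equates coefficients in $p=z^TQz$, where $z$ is the current list. The equation for $x^{2\alpha}$ reads $Q_{\alpha,\alpha}=0$ exactly when $\alpha\notin E$ and $\alpha$ is not the midpoint of two distinct listed points. In that case $Q\succeq0$ forces the whole row to vanish, and $\alpha$ is deleted. This is repeated until nothing changes.

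Call a finite set $M\subset\mathbb Z^n$ *$E$-mediated* if each point of $M\setminus E$ is the midpoint of two distinct points of $M$. This is a rescaled version of the notion in [9]. The vertices of $\operatorname{conv}(M)$ then lie in $E$, so $M\subseteq\operatorname{conv}(E)$. Unions of $E$-mediated sets are $E$-mediated. Thus there is a largest one, denoted $E^*$, and it contains $E$. The algorithm never deletes a point of $E^*$, and it stops at an $E$-mediated set. It therefore returns $E^*$, and

$$m:=|E^*|.$$

**Lemma 1.**

*(a) Every lattice point on a segment between two points of $E^*$ is in $E^*$.*

*(b) If $a\ge1$ and $\beta+ae_j\in E^*$ for all $j\in J$, then $\beta+e_{j_1}+\dots+e_{j_a}\in E^*$ for all $j_1,\dots,j_a\in J$.*

*(c) If $\pi$ is an integer linear map, then $\pi(E^*)\subseteq\pi(E)^*$.*

*(d) Let $E$ consist of a set $E_0$ and pairs $\{v_j^+,v_j^-\}$. Suppose that each $v_j^+-v_j^-$ has an odd entry. Suppose also that, for each $j$, an integer linear function $\ell_j$ equals $\pm1$ at $v_j^\pm$ and vanishes on the rest of $E$. Then $E^*$ consists of $E_0^*$ and the pairs.*

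*Proof.* (a) Adding all lattice points of the segment to $E^*$ gives an $E$-mediated set.

(b) Use induction on the number of distinct indices among $j_1,\dots,j_a$. If $j\ne j'$ both occur, replace every $j$ by $j'$, or every $j'$ by $j$. The given point lies between the two resulting points, so (a) applies.

(c) Let $\beta\in\pi(E^*)\setminus\pi(E)$. Choose $\alpha\in E^*$ of largest Euclidean norm with $\pi(\alpha)=\beta$. It is the midpoint of two distinct points of $E^*$. One of these has larger norm and so does not map to $\beta$. Their images are therefore distinct and have midpoint $\beta$.

(d) The function $\ell_j$ vanishes at every lattice point of $\operatorname{conv}(E)$ other than $v_j^\pm$. If such a point is the midpoint of $v_j^+$ and another point of $E^*$, the other point must be $v_j^-$. Parity excludes this, and the same holds with the signs exchanged. Deleting all the pairs from $E^*$ thus leaves an $E_0$-mediated set. The reverse inclusion is immediate. ∎

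The next theorem shows that $E^*$ is the right benchmark for rules based on the support. Its proof adapts Reznick's construction of sums of binomial squares [9].

**Theorem 2.** *Given $p$, there is an SOS polynomial with the same support that has a decomposition using every monomial in $E^*$. If $p$ is in the relative interior of the cone of SOS polynomials supported in $\mathcal A$, then $p$ itself has such a decomposition.*

*Proof.* For each $\alpha\in D:=E^*\setminus E$, choose distinct $\alpha^+,\alpha^-\in E^*$ with midpoint $\alpha$. Consider the random walk that moves from $\alpha$ to $\alpha^\pm$ with equal probability and stops on $E$. One of the two moves always increases the norm, so the expected stopping time is finite.

Let $t_\alpha$ be the expected number of visits to $\alpha\in D$, summed over all starting points in $D$. Then $2t_\alpha=2+\sum t_\beta$, where the sum is over $\beta\in D$ with $\alpha\in\{\beta^+,\beta^-\}$. Consequently

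$$p_0:=\sum_{\alpha\in D}t_\alpha\big(x^{\alpha^+}-x^{\alpha^-}\big)^2+2\sum_{\alpha\in E^*}x^{2\alpha}$$

is supported in $2E\subseteq\mathcal A$. For small $\varepsilon>0$, the polynomial $p+\varepsilon p_0$ proves the first claim. In the relative interior, $p-\varepsilon p_0$ is SOS, and $p=(p-\varepsilon p_0)+\varepsilon p_0$ proves the second. ∎

## IV. Entropy Inequality

In this section and the next, $E$ is homogenized by the map $\alpha\mapsto(d-|\alpha|,\alpha)$. This does not change $N$ or $m$. Every point now has degree $d$, and the variables are indexed by $\{0,\dots,n\}$.

If $d\le2$, a lattice point of $\operatorname{conv}(E)$ involves at most two variables. It lies on a segment between points of $E$ in those variables, so $N=m$ by Lemma 1(a). From now on $d\ge3$.

Let $H$ denote Shannon entropy, with logarithms to base 2. For a random tuple $X$, write $X_T$ for its entries indexed by $T$. Set

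$$\Delta:=\{v\in\mathbb N^d:|v|=d\},\qquad K:=2^{|\Delta|}.$$

**Lemma 2.** *There are a random tuple $X\in\{0,\dots,n\}^d$, a set $W\subseteq\Delta$, and positive weights $(\lambda_v)_{v\in W}$ summing to 1, with the following properties.*

*(i) $N\le K\,2^{H(X)}$.*

*(ii) $\sum_{v\in W}\lambda_vv=\mathbf 1$, and no lattice point lies strictly between two points of $W$.*

*(iii) For $v\in W$, $S=S(v)$ and $i\in S$,*

$$H(X_{S\setminus i})+v_i\,H(X_i\mid X_{S\setminus i})\le\log(d!\,m).\tag{2}$$

*Proof.* For a tuple $X$ and $v\in\mathbb R^d$, put $X(v):=\sum_iv_ie_{X_i}$. For each lattice point $\alpha\in\operatorname{conv}(E)$, choose one tuple with $X(\mathbf 1)=\alpha$. Define the *type* of this tuple to be

$$V:=\{v\in\Delta:X(v)\in E^*\}.$$

Write $\alpha$ as a convex combination of points of $E$ with positive weights. These points involve only variables of $\alpha$, so each equals $X(v)$ for some $v\in V$. Hence $X(u)=\alpha$ for some $u\in\operatorname{conv}(V)$. The set $V$ is invariant under the permutations of $[d]$ that fix the tuple $X$. Averaging $u$ over these permutations gives $\mathbf 1\in\operatorname{conv}(V)$. By Lemma 1(a), $V$ also contains every lattice point on a segment between two of its points.

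There are at most $K$ types. Let $V$ be the most frequent one, and let $X$ be uniform on the chosen tuples of that type. This gives (i).

Among all representations of $\mathbf 1$ as a convex combination of $V$, take one minimizing $\sum\lambda_v\|v\|^2$. Let $W$ be the set of points with positive weight. A lattice point strictly between two points of $W$ would be in $V$. Moving weight to it from those two points would lower the sum. This gives (ii).

For (iii), let $Y_1,\dots,Y_{v_i}$ be conditionally independent copies of $X_i$ given $X_{S\setminus i}$. Put $\beta:=\sum_{j\in S\setminus i}v_je_{X_j}$. Each point $\beta+v_ie_{Y_l}$ is in $E^*$, so $\beta+\sum_le_{Y_l}\in E^*$ by Lemma 1(b). The tuple $(X_{S\setminus i},Y)$, with each $X_j$ repeated $v_j$ times, is therefore an ordering of the $d$ factors of a monomial in $E^*$. It takes at most $d!\,m$ values. Its entropy is the left side of (2). ∎

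## V. Upper Bound

Fix the data of Lemma 2 and define $h(T):=H(X_T)/\log(d!\,m)$. Conditional entropies are normalized in the same way. In this section, a *support* means a set $S(v)$ with $v\in W$. Inequality (2) becomes

$$h(S\setminus i)+v_i\,h(i\mid S\setminus i)\le1.\tag{3}$$

In particular, $h(S)\le1-(v_i-1)h(i\mid S\setminus i)\le1$.

Call an index $i$ *flat* if $v_i=1$ for all $v\in W$. A flat index lies in every support. Since each coordinate averages to 1, every other index has $v_i\ge2$ for some $v\in W$. For non-flat $i$, define

$$\kappa_i:=\min\{h(i\mid S(v)\setminus i):v\in W,\ v_i>0\}.$$

Let $\kappa$ be the largest $\kappa_i$, or $0$ if all indices are flat. By (3), $\kappa\le\frac12$.

Two lemmas are needed. The first extends an entropy bound from a subset to all of $[d]$. The second supplies a starting subset.

**Lemma 3.** *Let $\psi(2a):=a$ and $\psi(2a+1):=a+\kappa$ for $a\in\mathbb N$. If $T\subseteq[d]$ contains a support, then*

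$$h([d])\le h(T)+\psi(d-|T|).$$

*Proof.* The function $\psi$ is nondecreasing and satisfies $\psi(k+1)\ge\psi(k)+\kappa$ and $\psi(k+2)=\psi(k)+1$. Use induction on $d-|T|$. An index $i\notin T$ is not flat. Add to $T$ a support $S$ that attains $\kappa_i$. If $i$ is the only new index, $h(T)$ grows by at most $\kappa$. Otherwise at least two indices are added, and $h(T)$ grows by at most $h(S)\le1$. ∎

Call $T$ *good* if $|T|\ge3$, $h(T)\le1$, and $T$ is a support or the union of two intersecting supports. A point $de_i$ is called a *pure power*.

**Lemma 4.** *Either a good set exists, or $d$ is odd and $W$ contains a pure power.*

*Proof.* Assume there is no good set. Then every support has at most two elements. Draw an arc $z\to y$ if some $v\in W$ has support $\{y,z\}$ and $v_y\ge2$. By (3), each arc satisfies

$$h(z)+2h(y\mid z)\le1.\tag{4}$$

Two arcs $z\to y$ and $z\to y'$ would give $h(\{z,y,y'\})\le h(z)+h(y\mid z)+h(y'\mid z)\le1$, and hence a good set. Thus all out-degrees are at most one. A flat index would have arcs to all $d-1\ge2$ other indices, so no index is flat.

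Suppose there is a directed cycle of length at least three. Choose an arc $z\to y$ on it with $h(y\mid z)$ largest, and let $y\to y'$ be the next arc. Then $h(\{z,y,y'\})\le h(z)+2h(y\mid z)\le1$. This again gives a good set, so every cycle has length two.

By Lemma 2(ii), $W$ has at most one pure power $de_i$. If it has one, every other point of $W$ involving $i$ has the form $(d-1)e_i+e_j$, so no arc leaves $i$. Let $U$ be the set of indices whose pure powers are not in $W$. All arcs start in $U$, and each index in $U$ has an incoming arc. The arcs therefore form disjoint cycles covering $U$, and $|U|$ is even. If $d$ is odd, then $U\ne[d]$, as required.

If $d$ is even, then $U=[d]$. Every support carries an arc because $d\ge3$, so the supports form a perfect matching. The points of $W$ supported on a matched pair $\{y,z\}$ are collinear and have weighted mean $\frac d2(e_y+e_z)$. By Lemma 2(ii), this lattice point belongs to $W$. There are at least two matched pairs, and $d/2\ge2$. Two of these points thus have a lattice point strictly between them, which contradicts Lemma 2(ii). ∎

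**Theorem 3.** *Let $d\ge3$. Every nonzero SOS polynomial of degree at most $2d$ satisfies*

$$N\le K\,(d!\,m)^{\rho(d)}.$$

*Proof.* By Lemma 2(i), it suffices to show that $h([d])\le\rho(d)$.

Let $d$ be odd. A good set gives $h([d])\le1+(d-3)/2$ by Lemma 3. A pure power $de_i\in W$ gives $h(i)\le1/d$ by (3), and then $h([d])\le1/d+(d-1)/2$. Lemma 4 completes this case.

Let $d=2r$ and $\theta:=1/(r+1)$, so that $\rho(d)=r-1+\theta$. For a set $T$ containing a support, Lemma 3 gives

$$
h([d])\le h(T)+\begin{cases}r-2+\kappa,&|T|\ge3,\\ r-2,&|T|\ge4,\\ r-3+\kappa,&|T|\ge5.\end{cases}\tag{5}
$$

A good set exists by Lemma 4. It proves the claim if $\kappa\le\theta$.

Assume $\kappa>\theta$, and choose a non-flat index $w$ with $\kappa_w=\kappa$. Then $h(w)\ge\kappa$. Inequality (3) has three consequences for $v\in W$ with $v_w>0$:

1. $v_w\kappa\le1$, and hence $v_w\le r$.
2. If $v_w\ge2$, then $h(S(v))\le1-\kappa$.
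3. If $z\ne w$ and $v_z\ge r$, then $h(z\mid S(v)\setminus z)\le(1-\kappa)/r<\theta$.

If some $v\in W$ has $v_w\ge2$ and $|S(v)|\ge3$, then consequence 2 and (5) give $h([d])\le r-1$. So assume that every $v\in W$ with $v_w\ge2$ has a support of size two. Fix one such $v$, with support $T_0=\{w,u\}$. Since $v_u\ge r$,

$$h(T_0)\le1-\kappa,\qquad h(u\mid w)<\theta.$$

*Case 1: some $v'\in W$ has $v'_w\ge\max(v'_u,1)$ and $S(v')\not\subseteq T_0$.* Put $T:=T_0\cup S(v')$. If $|T|\ge4$, then $h(T)\le h(S(v'))+h(u\mid w)\le1+\theta$, and (5) proves the claim.

Otherwise $T=\{w,u,z\}$. If $S(v')=\{w,z\}$, then $v'_z\ge r$. If $S(v')=T$, then $v'_w=v'_u=1$ and $v'_z=2r-2\ge r$. In both cases consequence 3 gives $h(T)\le1-\kappa+\theta$. Again (5) proves the claim.

*Case 2: there is no such $v'$.* A point $v'\in W$ with $v'_w>v'_u$ would be supported in $T_0$ and would have $v'_w>r$. This is impossible, so $v'_w\le v'_u$ throughout $W$. Both coordinates average to 1, and hence they agree throughout $W$. Every support that meets $T_0$ must now equal $T_0$.

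A good set $T$ is therefore disjoint from $T_0$. Thus $|T\cup T_0|\ge5$ and $h(T\cup T_0)\le2-\kappa$. By (5), $h([d])\le r-1$. ∎

## VI. Extremal Polynomials

The constructions use many pairs of variables $(y_j,z_j)$ and a smaller number of single variables $w_i$. The Newton polytope contains monomials involving several pairs. The exponents are chosen so that the zero diagonal algorithm deletes all of these. For odd $d$, the building block is a triangle of the kind underlying the Motzkin form [9].

**Theorem 4.** *For every $d\ge3$ there is a sequence of sums of monomial squares, of degree at most $2d$, with $m\to\infty$ and $N=\Omega(m^{\rho(d)})$.*

*Proof.* Let $k$ be a large integer.

*Odd degree.* Let $d=2r+1$. Take $E$ to consist of

$$w_i^d\quad(i\le k),\qquad y_j^{r+1}z_j^r,\ \ y_j^rz_j^{r+1}\quad(j\le k^d).$$

Apply Lemma 1(d), with $\ell_j$ the exponent of $y_j$ minus that of $z_j$. It shows that $E^*$ consists of the $2k^d$ listed monomials in $y,z$ and the monomials of degree $d$ in $w$. Thus $m=\Theta(k^d)$.

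Choose one $w_i$ and $r$ distinct pairs. The average of the corresponding $d$ points of $E$ is $w_i\prod y_jz_j$. Hence $N\ge k\binom{k^d}{r}=\Omega(m^{r+1/d})$.

*Even degree.* Since $\rho(4)=\rho(3)$, the case $d=4$ is already covered. Let $d=2r$ with $r\ge3$, and define the planar points

$$P_a:=(r+a,\ r-a),\qquad R_b:=(b,\ 2r-1-b).$$

Table I specifies a segment, a triangle, and integers $q_1+q_2=r-1$.

**Table I. Data for $d=2r$, $r\ge3$.**

| Case | Segment | $q_1$ | Triangle | $q_2$ |
|---|---|---|---|---|
| A: $r$ odd | none | $0$ | $P_2,R_1,R_2$ | $r-1$ |
| B: $r$ even, $3\nmid r$ | $P_1,R_1$ | $r/2-1$ | $P_3,R_1,R_2$ | $r/2$ |
| C: $6\mid r$ | $P_1,R_{r/2+2}$ | $r/3-1$ | $P_1,R_{r/2-1},R_{r/2}$ | $2r/3$ |

Every listed point is primitive. For $P_a$, the gcd of the entries is odd and divides both $a$ and $r$. For $R_b$ it is $\gcd(b,2r-1)$, which is 1 for $b=1,2$. In case C this gcd divides 9, while $3\nmid 2r-1$.

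Introduce $k^{r+1}$ *triangle pairs* of variables and, except in case A, $k^{r+1}$ *segment pairs*. Let $E_0$ contain the listed exponents in each pair of the appropriate kind. Set

$$E:=E_0\cup\{w_i^{r+1}:i\le k\}.$$

*Step 1: the Newton list is long.* For each segment $P_aR_b$ within a listed set, $2r-1-2b>0$. Solving two linear equations shows that $(1,1)$ is a positive combination of $P_a$ and $R_b$ with total weight $(1+g(a,b))/r$, where

$$g(a,b):=\frac{a}{r(2r-1-2b)+a(2r-1)}.$$

For a triangle, the two such combinations can be mixed. This gives total weight $(1+g)/r$ for any $g$ between the two values $g(a,b)$ and $g(a,b+1)$.

Choose one $w_i$, $q_1$ segment pairs and $q_2$ triangle pairs. Give $w_i^{r+1}$ weight $1/(r+1)$. The resulting combination is $w_i\prod y_jz_j$. Its weights sum to 1 exactly when the $r-1$ values of $g$ sum to $1/(r+1)$. This determines a common value $g^*$ for the triangle pairs, and it remains to check that $g^*$ is in the allowed interval.

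In case A,

$$\frac{2}{2r^2+r-2}\le g^*=\frac1{r^2-1}\le\frac2{2r^2-r-2}.$$

In case B the segment has $g=1/(2r^2-r-1)$, and

$$\frac3{2r^2+3r-3}\le g^*=\frac{3r-1}{(r+1)(2r^2-r-1)}\le\frac3{2r^2+r-3}.$$

These inequalities reduce to $4r^2-6r+6\ge0$ and $2r^2+4r-6\ge0$.

In case C the segment has $g=1/(r^2-3r-1)$, and

$$\frac1{r^2+3r-1}\le g^*=\frac{2r-7}{2(r+1)(r^2-3r-1)}\le\frac1{r^2+r-1}.$$

These reduce to $3r^2-15r+9\ge0$ and $r^2+r-9\ge0$, which hold for $r\ge6$.

All the chosen monomials therefore lie in $\operatorname{conv}(E)$. Hence $N=\Omega(k\cdot k^{(r+1)(r-1)})=\Omega(k^{r^2})$.

*Step 2: an empty layer.* Let $(y,z,w)$ denote the total degrees of a point in the three groups of variables. In these coordinates, $E$ maps to the listed planar points, with $w=0$, and to $\omega:=(0,0,r+1)$. The function

$$\ell:=y+z+2w-2r$$

equals $0$ at each $P_a$, $-1$ at each $R_b$, and $2$ at $\omega$. Define also

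$$
f:=\begin{cases}y-(r+1)(y+z)+(2r-1)(r+1-w)&\text{in cases A and B},\\ y-(r/2+1)(y+z)+r(r+1-w)&\text{in case C}.\end{cases}
$$

In all cases $f(\omega)=0$. In cases A and B, $f(P_a)=a-1$ and $f(R_b)=b$. In case C, $f(P_1)=1$ and $f(R_b)=b-r/2+1$.

Comparison with Table I shows that $f$ and $2-\ell-f$ are nonnegative at all the listed points. Each function vanishes at $\omega$ and at no more than one planar point.

Suppose a lattice point of $\operatorname{conv}(E)$ has $\ell=1$. The two functions take nonnegative integer values there and sum to 1, so one of them vanishes. The image of the point then lies strictly between $\omega$ and a planar point $v$. Its $(y,z)$ coordinates are $\lambda v$ with $0<\lambda<1$, which contradicts the primitivity of $v$. Thus every lattice point of $\operatorname{conv}(E)$ has $\ell\in\{-1,0,2\}$.

*Step 3: the zero diagonal list is short.* The lattice points with $\ell=2$ are the monomials of degree $r+1$ in $w$. A point with $\ell\le0$ cannot be the midpoint of one of these and another point of $\operatorname{conv}(E)$. Hence $E^*\cap\{\ell\le0\}$ is $E_0$-mediated and lies in $\operatorname{conv}(E_0)$.

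A lattice point of $\operatorname{conv}(E_0)$ with $\ell=0$ is a combination of $P$-points, one per pair. It belongs to $E_0$ by (F).

A lattice point with $\ell=-1$ is a combination of $R$-points. Each segment pair has a single primitive $R$-point, whose weight must be 0 or 1. If all these weights are 0, only copies of the two points $R_b,R_{b+1}$ of the triangle occur. The total degree in $y$ is an integer in $[b,b+1]$, so only copies of one of them occur. By (F), the point is again in $E_0$.

It follows that $k^{r+1}\le m\le|E_0|+\binom{k+r}{r+1}\le6k^{r+1}$. Together with Step 1, this gives $N=\Omega(m^{r^2/(r+1)})$. Finally, $r^2/(r+1)=\rho(2r)$. ∎

*Example:* For $d=3$ the construction is the sextic

$$p=\sum_{i=1}^kw_i^6+\sum_{j=1}^{k^3}\big(y_j^4z_j^2+y_j^2z_j^4\big).$$

Here $m=2k^3+\binom{k+2}3$. The Newton list also contains the $k^4$ monomials $w_iy_jz_j$. For $k=10$ the two lists have lengths $2220$ and $12220$.

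*Example:* For $d=6$ the construction is

$$p=\sum_{i=1}^kw_i^8+\sum_{j=1}^{k^4}\big(y_j^{10}z_j^2+y_j^2z_j^8+y_j^4z_j^6\big).$$

The zero diagonal list has order $k^4$. The Newton list contains all monomials $w_iy_jz_jy_{j'}z_{j'}$ with $j\ne j'$, and their number has order $k^9$. By Theorem 3, no family of degree at most 12 has a larger exponent than $9/4$.

## VII. Dependence on the Number of Variables

Let $G_d(n)$ be the maximum of $N/m$ over nonzero SOS polynomials of degree at most $2d$ in $n$ variables. The polynomials of Section VI use about as many variables as retained monomials. Larger ratios can be obtained for large $d$ by indexing the monomials with a parity check code. The tradeoff is analogous to that between redundancy and locality in coding theory [14]. The upper bound averages over random orderings, as in Shapley's treatment of convex games [15].

**Theorem 5.** *Fix $d\ge3$ and let $n\to\infty$.*

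*(a) $G_d(n)=O(n^{\sigma})$, where $\sigma:=\max_{s\in[d]}(d+1-s-d/s)\le(\sqrt d-1)^2$.*

*(b) If $d\ge12$, then $G_d(n)=\Omega(n^{d-2\sqrt d-2})$.*

*(c) If $d=q(q+1)$ for an integer $q\ge2$, then $G_d(n)=\Theta(n^{q(q-1)})$.*

*Proof.* (a) Use Lemma 2 with the normalization

$$h(T):=\frac{H(X_T)}{\log(n+1)},\qquad \mu:=\frac{\log(d!\,m)}{\log(n+1)}.$$

Then $h(i)\le1$, and (2) reads $h(S)+(v_i-1)h(i\mid S\setminus i)\le\mu$.

Order $[d]$ uniformly at random, and let $B_i$ be the set of indices before $i$. Define

$$\phi_i:=\mathbb E\,[1-h(i\mid B_i)]\ge0.$$

The chain rule gives $\Phi:=\sum_i\phi_i=d-h([d])$. For a set $S$ of size $s$ and $i\in S$,

$$h(S)\ge s-\sum_{j\in S}\phi_j,\qquad h(i\mid S\setminus i)\ge1-s\phi_i.\tag{6}$$

The first inequality follows from the chain rule on $S$, since further conditioning lowers entropy. The second holds because $i$ comes last in $S$ with probability $1/s$.

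Since $\sum\lambda_vv=\mathbf 1$, some $v\in W$ has $\sum_iv_i\phi_i\le\Phi$. Let $S=S(v)$ and $s=|S|$. Average (2) over $i\in S$ and apply (6):

$$
\begin{aligned}
\mu&\ge s-\sum_{i\in S}\phi_i+\frac1s\sum_{i\in S}(v_i-1)(1-s\phi_i)\\
&=s+\frac ds-1-\sum_iv_i\phi_i\ \ge\ s+\frac ds-1-\Phi.
\end{aligned}
$$

Thus $h([d])-\mu\le\sigma$. Lemma 2(i) gives $N/m\le d!\,K(n+1)^\sigma$.

(b), (c) Suppose that $d$ and $t\ge2$ are even, $s\ge3$ is odd, and $3t\le d\le st$. It will be shown that

$$G_d(n)=\Omega(n^{d-s-t+1}).\tag{7}$$

Partition $[d]$ into $t$ blocks, each of odd size between 3 and $s$. In a block $B$, single out one index $i_0$ and divide the others into pairs. Write $d-|B|=2a+1$, and let $\mathbf 1_B$ be the indicator vector of $B$. The *templates* of $B$ are the vector

$$\mathbf 1_B+(2a+1)e_{i_0}$$

and, for each pair $\{i,i'\}$, the two vectors

$$\mathbf 1_B+(a+1)e_i+ae_{i'},\qquad \mathbf 1_B+ae_i+(a+1)e_{i'}.$$

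These $|B|$ vectors have degree $d$, and their sum is $d\,\mathbf 1_B$.

Let $F$ be the set of templates of all blocks. Apply Lemma 1(d) to the paired templates, with the coordinate differences $v_i-v_{i'}$ as the linear functions. The unpaired templates are primitive and have disjoint supports. Hence $F^*=F$ by (F). Each template is a vertex of $\operatorname{conv}(F)$, since it uniquely maximizes a coordinate difference or the coordinate $i_0$.

Take variables $x_{i,c}$ with $i\in[d]$ and $c\in\mathbb Z/k\mathbb Z$, where $k=\lfloor n/d\rfloor$. A *codeword* for $B$ is a tuple $(c_i)_{i\in B}$ with sum zero. Let $E$ consist of the monomials

$$\prod_{i\in B}x_{i,c_i}^{v_i},$$

where $B$ is a block, $v$ is a template of $B$, and $c$ is a codeword for $B$. Then $|E|\le dk^{s-1}$.

Choose one codeword for each block. The average of the corresponding $d$ points of $E$ is $\prod_{i=1}^dx_{i,c_i}$. Hence $N\ge k^{d-t}$.

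It remains to show that $E^*=E$. Apply Lemma 1(c) to the map that forgets the index $c$. Each point of $E^*$ maps to a template $v$. Since $v$ is a vertex, the point is a convex combination of monomials with that template and distinct codewords.

At a position with $v_i=1$, integrality forces all these codewords to agree. If at most one position has $v_i>1$, the parity check leaves only one codeword. Otherwise exactly two positions remain, with exponents $a+1$ and $a+2$. By the parity check, distinct codewords in the combination differ at both. Each weight is then an integer after multiplication by $a+1$ and also by $a+2$, so it is an integer. Thus the point belongs to $E$. This proves (7).

For even $d\ge12$ or $d=6$, let $q$ be the least positive integer with $q(q+1)\ge d$. Take $t$ even and $s$ odd with $\{s,t\}=\{q,q+1\}$. The condition $3t\le d$ is immediate for $q\le4$ in this range of $d$. For $q\ge5$ it follows from $d\ge q(q-1)+2\ge3(q+1)$.

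The exponent in (7) is $d-2q$. Since $d\ge q(q-1)+2$, it exceeds $d-2\sqrt d-1$. This proves (b) for even $d$, and $G_d(n)\ge G_{d-1}(n)$ proves it for odd $d$. If $d=q(q+1)$, then $\sigma=d-2q=q(q-1)$, which proves (c). ∎

## VIII. Conclusions

The zero diagonal algorithm can shorten the Newton list by an unbounded factor once the degree is at least six. For SOS polynomials of degree at most $2d$, with $d\ge3$ fixed, it can reduce $N$ monomials to order $N^{1/\rho(d)}$ and no further. The same limit holds for every rule that uses only the support and preserves all decompositions. It does not cover methods that exploit special coefficients or retain only one decomposition. The largest gain in $n$ variables was determined exactly, up to constants, when $d=q(q+1)$. For other $d\ge12$ its exponent was located within an interval of length 3, and the exact value remains open.
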